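# A communication-optimal, multi-rate stochastic gradient algorithm for non-convex training

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed training commonly saves communication by having all learners aggregate at one common interval. We determine how much communication a given speedup requires, over all algorithms, and show that a common interval can be polynomially suboptimal.**

**Let $p$ learners seek a point with gradient norm $\epsilon$ of a high-dimensional non-convex objective. If the $q$-th derivative is Lipschitz, linear speedup takes $\Theta(p\,\epsilon^{-1-1/q})$ model-sized messages, for every $q$. If the stochastic gradients are mean-square smooth, it takes $p\,\epsilon^{-1}$ messages up to a factor $O(\log^2p)$, whereas every bulk-synchronous algorithm needs $\Omega(p^2\epsilon^{-1})$. The general lower bound allows randomization, asynchrony, parameter servers and arbitrary compression. It is attained by an algorithm in which many learners report rarely and a few report often.**

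## I. Introduction

Cong, Bhardwaj and Feng [4] proposed sparse-aggregation SGD (*SASGD*), a form of local SGD [12] in which all learners perform an *allreduce* after every $T$ local steps. They argued that this moves less data than a parameter server, and showed that their convergence guarantee deteriorates as $T$ grows. Their work raises two questions. How much data must any algorithm move to obtain a given speedup? And is one well-chosen interval $T$ enough to reach that minimum?

The sequential problem is well understood. With a Lipschitz gradient, the optimal number of samples is of order $\epsilon^{-4}$ [8], [1]. With a Lipschitz $q$-th derivative, about $\epsilon^{-3-1/q}$ suffice [5], [10]. With mean-square smooth stochastic gradients the optimum is $\epsilon^{-3}$ [7], [1].

Much of the distributed theory takes the common interval as given. Woodworth *et al.* [15] determine the optimal convex rates in that model, and Glasgow *et al.* [9] analyze local SGD under a Lipschitz Hessian. Under mean-square smoothness and identically distributed data, the guarantee of Patel *et al.* [11] gives linear speedup with $O(p/\epsilon)$ aggregations, hence $O(p^2/\epsilon)$ messages. Tyurin [13], [14] proves lower bounds without a common interval. They assume only a Lipschitz gradient, and they restrict both the algorithms and their compressors.

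We answer both questions. Table I summarizes the results, with parameters other than $p$ and $\epsilon$ held fixed.

| Assumption | Samples | Optimal traffic | Bulk-synchronous traffic |
|---|---|---|---|
| Lipschitz gradient | $\epsilon^{-4}$ | $\Theta(p\,\epsilon^{-2})$ | $\Theta(p\,\epsilon^{-2})$ |
| Lipschitz $q$-th derivative, $q\ge2$ | $\epsilon^{-3-1/q}$ | $\Theta(p\,\epsilon^{-1-1/q})$ | $\tilde\Omega(p^{4q/(3q+1)}\epsilon^{-1-1/q})$ † |
| Mean-square smoothness | $\epsilon^{-3}$ | $\tilde\Theta(p\,\epsilon^{-1})$ | $\Omega(p^2\epsilon^{-1})$ |

TABLE I: Model-sized messages needed for linear speedup. Tildes hide powers of $\log p$. The entry † is for zero-respecting algorithms.

Thus a common interval is optimal under the assumptions of [4], but it is polynomially suboptimal under either stronger assumption.

We call our algorithm multi-rate SGD (*MRSGD*). It writes the current gradient as an accurate but stale gradient plus differences along shorter and shorter segments of the recent path. A segment half as long needs a quarter of the samples and allows half the time, so it needs half as many learners. They report twice as often, so the traffic does not grow from one time scale to the next.

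The estimator draws on nested variance reduction [18], dyadic prefix sums [6] and extrapolated gradient queries [2], [5], [10]. Correcting stale gradients with curvature information also appears in [16]. Our contribution on the algorithmic side is the assignment of time scales to learners, and the proof that it minimizes communication.

Section II proves the lower bounds. Section III presents and analyzes *MRSGD*. Section IV compares it with *SASGD*, and Section V concludes.

## II. The communication cost of a speedup

We minimize $f:\mathbb R^m\to\mathbb R$ from $x_0=0$, where $f(0)-\inf f\le\Delta$. We always make the following assumptions.

- Unbiased gradient: $\mathbb E\,G(x,z)=\nabla f(x)$ for a random sample $z$.
- Bounded variance: $\mathbb E\|G(x,z)-\nabla f(x)\|^2\le\sigma^2$.
- Lipschitz gradient: $\nabla f$ is $L$-Lipschitz.

We consider two kinds of problem classes, each with a length scale $\rho$.

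- **(A$_q$)**, $q\ge1$: $\nabla^qf$ is $L_q$-Lipschitz in operator norm, with $L_1=L$. Here $\rho=(\epsilon/L_q)^{1/q}$.
- **(B)**: $\mathbb E\|G(x,z)-G(x',z)\|^2\le L^2\|x-x'\|^2$. Here $\rho=\sigma/L$.

An algorithm *solves* a class if its output satisfies $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ on every instance.

**Computation.** Time is divided into slots. In each slot, each learner may make one *query*: it names two points and receives $G(\cdot,z)$ at both, for a fresh sample $z$. The query is a function of shared random coins, the learner's own earlier answers, and the messages it has received, together with their arrival slots.

**Communication.** Before each slot a learner may receive any number of messages. A message, like the final output, may be any function of everything that has happened anywhere in the system. Servers and uploads to them are therefore free, which only strengthens the lower bounds.

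A message of $b\ge1$ bits, including any header, costs $\min\{b/m,1\}$ per recipient. A message containing real numbers costs 1. The *traffic* $V$ is the total cost. A lower bound on $V$ is thus a lower bound both on the number of messages and on the number of bits divided by $m$.

A *round* is a slot before which some message is delivered. An algorithm is *bulk-synchronous* if every learner receives a full vector in every round, as in *SASGD*. Each round then costs at least $p$.

| Symbol | Meaning |
|---|---|
| $p,\ m$ | Number of learners, model size |
| $t,\ V,\ R$ | Worst-case number of slots, traffic, and number of rounds |
| $n=\sigma^2/\epsilon^2$ | Samples in one $\epsilon$-accurate gradient |
| $N=\Delta/(\epsilon\rho)$ | Number of moves of length $\rho$ at slope $\epsilon$ |
| $\kappa=L\rho/\epsilon$ | Gradient steps per move |
| $S=Nn$ | Sequential sample complexity |
| $s=S/t$ | Speedup |

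TABLE II: Notation

The letters $c,C$ denote positive constants that depend only on $q$, and we set $q=1$ under (B). We assume $n\ge1$, $\kappa\ge1$ and $N\ge C$, which holds for small $\epsilon$. Under (B), $\kappa=\sqrt n$.

### A. A lower bound for all algorithms

**Theorem 1.** *Let $m\ge C\,(n+\kappa N\log(\kappa Npt))$. Every algorithm that solves (A$_q$) or (B) satisfies*

$$pt\ge cS,\qquad t+nR\ge cS,\qquad t\,(N+V)\ge cNS. \tag{1}$$

*In particular, speedup $s$ requires traffic $V\ge(cs-1)N$.*

We start from the randomly rotated chains of [3], [1]. A link of such a chain can be triggered by a weak correlation with a hidden vector, and a weak correlation takes few bits to convey. We therefore use the chain only as a counter. To advance it, a learner must write two hidden *keys* into a register of bounded norm. The first key takes $\Omega(m)$ bits to convey. The second takes $\Omega(n)$ queries to find, and only queries holding the first key help.

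Fix smooth, nonnegative, nondecreasing functions $\vartheta,\Phi,\Theta$ on $\mathbb R$ with compactly supported derivatives, as follows.

- $\vartheta=0$ on $(-\infty,2]$ and $\vartheta=\pi/2$ on $[3,\infty)$. Put $\Gamma=\sin^2\vartheta$.
- $\Phi'\ge14$ on $[-4,4]$.
- $\Theta=0$ on $(-\infty,1]$ and $\Theta'\ge C_0+4$ on $[2,3]$, with $C_0$ chosen below.

Let $\chi$ be smooth and nonincreasing, equal to 1 on $[0,1]$ and 0 on $[2,\infty)$. Put $D=\|\Theta'\|_\infty+C_0+1$.

Split $x=(y,\xi)$ into two halves. Take orthonormal $u_1,\dots,u_M$ in the first half and orthonormal keys $v_1,w_1,\dots,v_M,w_M$ in the second. Write $y_j=\langle u_j,y\rangle$, with the convention $\Gamma(y_0)=1$. Define

$$H(\alpha,\beta,\gamma)=\Phi(\alpha)+\Gamma(\alpha)\Phi(\beta)+\Gamma(\beta)\Phi(\gamma),\qquad A_j(y)=\Gamma(y_{j-1})\prod_{i\ge j}\bigl(1-\Gamma(y_i)\bigr),$$

$$Q(x)=\sum_{j=1}^M A_j(y)\,H\bigl(\langle v_j,\xi\rangle,\langle w_j,\xi\rangle,y_j\bigr),$$

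$$F(x)=\frac{\|x\|^2}{2}-\chi\Bigl(\frac{\|y\|}{D\sqrt M}\Bigr)\Bigl[\sum_{j=1}^M\Theta(y_j)+\chi\Bigl(\frac{\|\xi\|}{D}\Bigr)Q(x)\Bigr].$$

List the hidden vectors as $(e_1,\dots,e_{3M})=(v_1,w_1,u_1,v_2,\dots)$. Let $F_i$ be $F$ with every $e_l$, $l>i$, replaced by zero.

A point *hits* $u_j$ if $\|y\|\le2D\sqrt M$ and $y_j\ge1$. It hits a key $e$ if $\|\xi\|\le2D$ and $\langle e,\xi\rangle\ge1$. A query hits a vector if either of its points does.

**Lemma 2.**

*(a) $F(0)-\inf F\le CM$, and the derivatives of $F$ of orders $2,\dots,q+1$ have norm at most $C$.*

*(b) The gradient and Hessian of $F_i-F_{i-1}$ have norm at most $C$.*

*(c) If $\|\nabla F(x)\|<1$, then $x$ hits $u_M$.*

*(d) If $x$ hits none of $e_i,\dots,e_{3M}$, then $\nabla F(x)=\nabla F_i(x)$.*

*Proof.* (a), (b). By polarization it suffices to bound derivatives along unit-speed lines. On such a line $y_i$ becomes $y_i+\lambda h_i$, with $\sum_ih_i^2\le1$. Put $\vartheta_i(\lambda)=\vartheta(y_i+\lambda h_i)$ and

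$$\Psi(\lambda)=\bigotimes_{i=1}^M\bigl(\cos\vartheta_i(\lambda),\ \sin\vartheta_i(\lambda)\bigr).$$

Near $\lambda=\lambda'=0$,

$$\langle\Psi(\lambda),\Psi(\lambda')\rangle=\exp\sum_i\log\cos\bigl(\vartheta_i(\lambda)-\vartheta_i(\lambda')\bigr).$$

At the origin the exponent and its first derivatives vanish. Its derivatives of order $k\ge2$ are $O_k(\sum_i|h_i|^k)=O_k(1)$. Differentiating $k$ times in each variable gives $\|\Psi^{(k)}(0)\|=O_k(1)$.

Index the entries of $\Psi$ by binary strings. Then $A_j$ is the sum of the squared entries whose last 1 is in position $j-1$, with the zero string for $j=1$. These sets of strings are disjoint. Leibniz's rule and Cauchy–Schwarz therefore give $\sum_j|A_j^{(k)}|=O_k(1)$.

Since $H$ and its derivatives are bounded, so are $Q$ and its derivatives, uniformly in $M$ and $m$. Let $C_0$ bound $\|\nabla Q\|$. It does not depend on $\Theta$ or $D$.

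The bracket in $F$ lies in $[0,CM]$, has gradient $O(\sqrt M)$, and has bounded higher derivatives. The $k$-th derivative of the outer cutoff is $O_k(M^{-k/2})$. This proves (a). The bounds on $Q$ persist when hidden vectors are set to zero, and the sums $\sum_j\Theta(y_j)$ in $F_i$ and $F_{i-1}$ differ in at most one term. This proves (b).

(c). The cutoffs decrease radially and multiply nonnegative terms. So the radial derivative of $F$ in $y$ is at least $\|y\|-\sqrt M\|\Theta'\|_\infty-C_0$, and the one in $\xi$ is at least $\|\xi\|-C_0$. Hence $\|y\|<D\sqrt M$ and $\|\xi\|<D$, and both cutoffs equal 1 near $x$.

If some $y_i\in[2,3]$, the derivative along $u_i$ is at most $3-(C_0+4)+C_0=-1$, which is excluded. Let $j-1$ be the last index with $y_{j-1}>3$, taking $j=1$ if there is none.

Suppose $j\le M$. Near $x$ we have $A_j=1$, and all other weights vanish. Let $\zeta$ be the first of $\langle v_j,\xi\rangle,\langle w_j,\xi\rangle,y_j$ that is at most 3. The derivative along the corresponding hidden vector is at most $\zeta-\Phi'(\zeta)\le-1$, a contradiction. So $y_M>3$.

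(d). Not hitting is an open condition, so it suffices to compare values. The claim is clear if $\|y\|>2D\sqrt M$. Otherwise put $j=\lceil i/3\rceil$. For $l\ge j$ we have $y_l<1$, so $\Theta(y_l)=\Gamma(y_l)=0$. Hence $A_l=0$ for $l>j$.

Only the $j$-th term of $Q$ can still involve vectors after $e_i$. It is cut off if $\|\xi\|>2D$. Otherwise each factor $\Gamma$ belonging to a key that is not hit vanishes, which removes those vectors. □

Now draw both orthonormal families independently and uniformly, with $m\ge16M$. Given any earlier vectors, a hidden vector is uniform on the unit sphere of a subspace of dimension at least $m/4$. Put $c_1=1/(32D^2)$. By the standard bound on spherical caps, a fixed point hits a key with probability at most $e^{-c_1m}$, and hits $u_j$ with probability at most $e^{-c_1m/M}$.

Let the sample $z$ be a centered Gaussian field with covariance $\frac n{4m}e^{-\|x-x'\|^2/2}$, and let the stochastic gradient be $\nabla(F+z)$. Each $\nabla z(x)$ has covariance $\frac n{4m}I$. For $h=x-x'$, the vectors $\nabla z(x)\pm\nabla z(x')$ are independent, with covariances $\frac n{2m}(I\pm\Sigma)$, where $\Sigma=e^{-\|h\|^2/2}(I-hh^\top)$. The eigenvalues of $\Sigma$ give

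$$I+\Sigma\succeq\tfrac12I,\qquad \tfrac13\min\{1,\|h\|^2\}\,I\preceq I-\Sigma\preceq\tfrac32\|h\|^2I. \tag{2}$$

**Lemma 3.** *Let $e_i$ be a key, and condition on $e_1,\dots,e_{i-1}$. Consider a procedure whose initial data are independent of $e_i$ and which makes at most $pt$ queries. At most $c_2n$ of them are answered from $F_i$, and the rest from $F_{i-1}$. The choice may depend on the past, the query and $e_i$. If $c_2$ is small enough, the procedure hits $e_i$ with probability at most $\sqrt{2pt}\,e^{-c_1m/4}$.*

*Proof.* Let $\mathbb P$ be the joint law of $e_i$ and the transcript, and let $\mathbb P_0$ be the law when all answers come from $F_{i-1}$. Under $\mathbb P_0$ the queries are independent of $e_i$, so a hit has probability at most $2pt\,e^{-c_1m}$.

By Lemma 2(b) and (2), answering from $F_i$ shifts the whitened Gaussian answer by a vector $d$ with $\|d\|^2\le Cm/n$. With $g$ denoting the whitened noise under $\mathbb P_0$,

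$$\Bigl(\frac{d\mathbb P}{d\mathbb P_0}\Bigr)^2=\prod e^{2\langle d,g\rangle-2\|d\|^2}\cdot e^{\sum\|d\|^2},$$

where the product and sum run over queries. The product is a martingale of mean 1. The last factor is at most $e^{Cc_2m}\le e^{c_1m/2}$. Cauchy–Schwarz gives the claim. □

*Proof of Theorem 1.* Take $f(x)=2\epsilon\rho_0F(x/\rho_0)$ with $\rho_0=C\rho$ and $M=\lfloor cN\rfloor\ge2$, and scale $z$ in the same way. The gradient variance is $\sigma^2$. By Lemma 2(a), (2) and $n,\kappa\ge1$, the instance belongs to the class in question.

We work in the units of $F$. By Markov's inequality and Lemma 2(c), the output hits $u_M$ with probability at least $1/2$.

*Step 1: the vectors are hit in order.* Let $\mathcal R_i$ be the run on $F_i$ with the same coins and samples. Exclude the event that, for some $i<l$, a query or the output of $\mathcal R_i$ hits $e_l$. Its probability is at most $9M^2(2pt+1)e^{-c_1m/M}$.

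Let $t_i$ be the first slot in which $\mathcal R_i$ hits $e_i$, and let $t_0=1$. By Lemma 2(d), the true run agrees with $\mathcal R_i$ up to and including the queries of slot $t_i$. So it first hits $e_i$ in slot $t_i$, and the finite $t_i$ increase strictly.

If the output hits $u_M$, then $t_{3M-3}\le t$, since otherwise the output is that of $\mathcal R_{3M-3}$. In that case the windows $[t_{3j-3},t_{3j-1}]$, $1\le j<M$, are disjoint. Let $\lambda_j$ be the number of slots in window $j$, and $\mu_j$ the traffic delivered just before these slots.

*Step 2: more than $c_2n$ queries hit $v_j$ before slot $t_{3j-1}$.* Run the whole system with the first $\lfloor c_2n\rfloor$ queries that hit $v_j$ answered from $F_{3j-1}$, and all others from $F_{3j-2}$. Exclude the event that this run hits $w_j$. Lemma 3 bounds its probability.

If the claim failed, Lemma 2(d) would make this run agree with the true run through the queries of slot $t_{3j-1}$. It would then hit $w_j$.

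*Step 3: if $\lambda_j\le c_2n$, a learner that receives traffic below $c_0$ in window $j$ does not hit $v_j$ there.* Here $c_0<1$ is a small constant, so such a learner receives fewer than $c_0m$ bits. Using separators for messages and slots, its inbox over $\lfloor c_2n\rfloor$ slots takes at most $5^{2c_0m+c_2n}\le e^{c_1m/8}$ values. This uses $n\le m$ and small $c_0,c_2$.

For every learner and every such inbox, start from the learner's state in $\mathcal R_{3j-3}$ just before the messages of slot $t_{3j-3}$. Simulate it alone on $F_{3j-2}$, with that inbox and its own samples, for $\lfloor c_2n\rfloor$ slots or until slot $t$.

The starting slot and state are determined by the coins, the earlier vectors and the earlier samples. So Lemma 3 applies. Exclude the event that any simulation hits $v_j$. By Lemma 2(d), the true learner follows one of these simulations until its first hit of $v_j$. This proves the claim.

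*Conclusion.* The events excluded in Steps 2 and 3 have total probability at most $2Mp\sqrt{2pt}\,e^{-c_1m/8}$. By the assumption on $m$, all excluded events together have probability below $1/2$. Fix an outcome that avoids them and whose output hits $u_M$.

Step 2 gives $p\lambda_j>c_2n$, which proves the first inequality in (1). Steps 2 and 3 together give, for every $j$,

$$\lambda_j>c_2n\qquad\text{or}\qquad\lambda_j\mu_j/c_0>c_2n.$$

At least $M-1-R$ windows have $\mu_j=0$, which proves the second inequality. Some window has both $\lambda_j\le2t/(M-1)$ and $\mu_j\le2V/(M-1)$, which proves the third. □

### B. The additional cost of a common interval

Theorem 1 leaves room for only $O(N)$ messages per learner. We now show that the number of rounds must be much larger.

An algorithm is *zero-respecting* [3], [15] if a coordinate can be nonzero in a query only after it has been nonzero in an answer. That answer must have been received by the same learner, or by any learner before the latest round. The output may use the coordinates of all answers. Both *SASGD* and *MRSGD* are zero-respecting.

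**Theorem 4.** *Let $m$ be as in Theorem 1, and consider an algorithm with speedup $s\ge C$.*

*(a) If it solves (B), then $R\ge cN\min\{s,\sqrt n\}$.*

*(b) If it is zero-respecting and solves (A$_q$) with $q\ge2$, then*
$$(R+1)\ln p\ge cN\min\{s^{(q-1)/(3q+1)},\sqrt\kappa\}.$$

*Proof.* (a). For $1\le a\le\sqrt n$, the algorithm also solves (B) with $\sigma/a$ in place of $\sigma$. This replaces $(n,N,\kappa)$ by $(n/a^2,aN,\kappa/a)$. The second inequality of (1) becomes

$$t+nR/a^2\ge cS/a. \tag{3}$$

Hence $R\ge aN(c-a/s)$. Take $a=\min\{cs/2,\sqrt n\}$.

(b). We combine the saturated links of [15] and the masked gradients of [1] with a chain of blocks, in the spirit of [17].

Let $k=\lfloor\min\{c_3s^{(q-1)/(3q+1)},\sqrt\kappa\}\rfloor\ge1$ for a small constant $c_3$, and let $r=k^{2/(q-1)}$. Let $\psi$ be smooth, even and convex, equal to $u^2/2$ on $[-1,1]$, with $\psi''$ compactly supported.

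Use blocks $x_1,\dots,x_M\in\mathbb R^{3k}$, and write $d_{j,i}=x_{j,i+1}-x_{j,i}$. Let $a$ and $b$ be $k^{-1/2}$ times the indicators of the first and last $k$ coordinates of a block. Define

$$\tilde F(x)=\sum_{j=1}^M\Bigl[\frac{\|x_j\|^2}2+C_1k^2r^2\sum_{i<3k}\psi(d_{j,i}/r)-\Gamma(\langle b,x_{j-1}\rangle)\,\Phi(\langle a,x_j\rangle)\Bigr],$$

where the factor $\Gamma$ is 1 for $j=1$. The initial gap is $O(M)$ and the Hessian is $O(k^2)$. The derivative of order $q+1$ is $O(1+k^2r^{1-q})=O(1)$. Since $k^2\le\kappa$, the scaling used for Theorem 1 gives a function in (A$_q$) with $M=\lfloor cN\rfloor$.

We claim that $\|\nabla\tilde F(x)\|<1$ implies $\langle b,x_M\rangle\ge3$. Otherwise let $j$ be the first index with $\langle b,x_j\rangle<3$. The gradient in block $j$ is $x_j-\alpha a-\beta b$ plus the link terms, where $\alpha=\Phi'(\langle a,x_j\rangle)$ and $0\le\alpha,\beta\le C$. Taking its inner product with $x_j$ gives

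$$C_1k^2\sum_i\min\{d_{j,i}^2,r^2\}\le(1+\alpha+\beta)\|x_j\|-\|x_j\|^2\le C.$$

The last constant does not depend on $C_1$. For large $C_1$ we get $\sum_id_{j,i}^2\le1/(3k^2)$, so any two entries of $\sqrt k\,x_j$ differ by at most 1.

Both $\langle a,x_j\rangle$ and $\langle b,x_j\rangle$ are averages of such entries. Hence $\langle a,x_j\rangle$ and the mean $\mu$ of all entries are below 4. The inner product of the block gradient with $k^{-1/2}\mathbf 1$ contains no link terms, and it gives $3\mu-\alpha-\beta>-\sqrt3$. So $\mu>-1$, which implies $\langle a,x_j\rangle\in[-2,4]$ and $\alpha\ge14$. This contradicts $\alpha<3\mu+\sqrt3<14$, and the claim follows.

Divide each block into $k+2$ ordered *units*: its first $k$ coordinates, each middle coordinate, and its last $k$ coordinates. Suppose unit $i$ is the last on which $x$ is nonzero, with $i=0$ for $x=0$. Then the gradient vanishes beyond unit $i+1$, and its norm on unit $i+1$ is $O(k^2r)$.

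Let the oracle multiply that part by $z/\nu$, where $z$ is Bernoulli with mean $\nu=\min\{1,Ck^{4q/(q-1)}/n\}$. This is unbiased and has variance at most $\sigma^2$ after scaling.

Between consecutive rounds, the last discovered unit advances by at most $\max_iX_i$, where $X_i$ counts the samples $z=1$ of learner $i$. As a function of the number $\lambda$ of elapsed slots, $\sum_ie^{X_i-2\nu\lambda}$ is a supermartingale that starts at $p$. Optional stopping and Jensen's inequality give $\mathbb E\max_iX_i\le\ln p+2\nu\,\mathbb E\lambda$.

The last unit must be discovered with probability at least $1/2$. Summing over the at most $R+1$ periods gives

$$Mk/2\le(R+1)\ln p+2\nu t.$$

Finally, $2\nu t\le CNk\cdot k^{(3q+1)/(q-1)}/s\le Mk/4$ for small $c_3$. □

A bulk-synchronous algorithm pays $p\ge cs$ for each of these rounds. The only way to reach the bound of Theorem 1 with full vectors is to leave most learners out of most rounds.

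## III. Multi-rate SGD

One learner, the *leader*, holds the iterate and takes normalized steps. It issues *jobs* at levels $j=0,\dots,J$. For a small constant $\delta$, set

$$J=\lceil\log_2\kappa\rceil,\quad K=2^J,\quad\ell_j=K2^{-j},\quad\eta=\delta\rho/K,\quad P=\lceil2N/\delta\rceil.$$

A level-$j$ job is issued every $\ell_j$ steps. When issued at step $k$, it estimates $\nabla f(x_k)$ if $j=0$, and $\nabla f(x_k)-\nabla f(x_{k-\ell_j})$ otherwise.

**Elementary estimates.** A job averages independent elementary estimates. At level 0 these are stochastic gradients. At level $j\ge1$, for a segment from $a$ to $b$, they are defined as follows.

- Under (B), put $\theta_j=2^{-j}$ and use $G(b,z)-G(a,z)$.
- Under (A$_q$), put $\theta_j=2^{-j(1+1/q)}$. Let $l_0,\dots,l_{q-1}$ be the Lagrange basis for the nodes $u_i=i/(q-1)$, and use
$$\sum_{i=0}^{q-1}\bigl(l_i(\theta_j)-l_i(0)\bigr)\,G\bigl(a+u_i(b-a)/\theta_j,\ z_i\bigr)$$
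with independent samples $z_i$. Under (A$_1$) we have $J=0$, so this is not needed.

**Assignment of learners.** Level $j$ has a weight $\omega_j$, with $\omega_0=\theta_0=1$. For $j\ge1$ and $\Lambda=\log_2(2p)$, set

$$\omega_j=\theta_j\ \text{ under (A}_q),\qquad\omega_j=2^{-j}\min\{j^2,\Lambda+j^2/\Lambda\}\ \text{ under (B)}.$$

In both cases

$$\sum_j\omega_j\le C,\qquad\sum_j\frac{2^j\theta_j^2}{\omega_j}\le C,\qquad\omega_{j+1}\le\tfrac89\omega_j\quad(j\ge3). \tag{4}$$

Under (B), the middle bound follows from $\sum_{j\ge1}\bigl(j^{-2}+\Lambda/(\Lambda^2+j^2)\bigr)<4$. Put

$$b_j=\lceil\delta^{-2}n\,\omega_j2^{-j}\rceil,\qquad p'=\frac p{4\sum_j\omega_j},\qquad U=\Bigl\lceil\frac{\delta^{-2}n}{p'K}\Bigr\rceil.$$

If $p'\omega_j\ge1$, level $j$ is *remote* and has its own group of $p_j=\lceil p'\omega_j\rceil$ learners. For each job, every member receives the new iterate, computes $\ell_jU$ elementary estimates and returns their average. The group produces at least $b_j$ estimates. All groups together contain at most $p/2$ learners.

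If $p'\omega_j<1$, level $j$ is *local*. The leader then computes the $b_j$ estimates itself when it issues the job.

Finally, let $a_j(k)=\ell_j\max\{0,\lfloor k/\ell_j\rfloor-1\}$. This is the latest multiple of $\ell_j$ that is at least $\ell_j$ steps old, or 0 if there is none.

**Algorithm 1** *MRSGD* (leader)

```
run a level-0 job at x_0 and wait for its result
for k = 0, ..., PK − 1 do
    for each level j such that k > 0 and ℓ_j divides k do
        collect the outstanding level-j job, if any
        issue a new level-j job at x_k
    end for
    g_k ← the level-0 result for step a_0(k)
    for j = 1, ..., J do
        add to g_k the level-j results whose segments tile [a_{j−1}(k), a_j(k)]
    end for
    x_{k+1} ← x_k − η g_k / ‖g_k‖        (no move if g_k = 0)
    wait qU slots
end for
return a uniformly random one of x_0, ..., x_{PK−1}
```

Each elementary estimate takes at most $q$ slots, so every remote job finishes before it is collected.

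**Theorem 5.** *For every $p$ and $m$, MRSGD solves (A$_q$) and (B) in time*
$$t\le C\,(S/p+\kappa N).$$
*It sends at most $CpN$ messages under (A$_q$), and at most $CpN\log^2(2p)$ under (B). Each message is one vector, and can be limited to $O(m\log(2\kappa Nn))$ bits.*

Thus the speedup is linear for all $p\le n/\kappa$. This range extends until the time reaches $\kappa N=L\Delta/\epsilon^2$, the worst-case time of gradient descent with exact gradients. For $C\le p\le n/\kappa$, the traffic matches Theorem 1 up to a constant under (A$_q$), and up to $O(\log^2p)$ under (B). The next two subsections prove the theorem.

### A. Convergence

A level-$j$ segment has length at most $\ell_j\eta=\delta\rho2^{-j}$. Under (B), its elementary estimate is unbiased and has variance at most $L^2\rho^24^{-j}=\sigma^2\theta_j^2$.

Under (A$_q$), consider $\phi(u)=\nabla f(a+u(b-a)/\theta_j)$. The vector $(b-a)/\theta_j$ has norm at most $\delta\rho2^{j/q}$. So $\phi^{(q-1)}$ is Lipschitz with constant at most $L_q(\delta\rho)^q2^j\le\delta\epsilon2^j$.

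The target of the job is $\phi(\theta_j)-\phi(0)$. Since 0 is a node, the bias is the interpolation error at $\theta_j$. It is at most

$$\frac{\delta\epsilon2^j}{q!}\prod_i|\theta_j-u_i|\le\delta\epsilon2^j\theta_j=\delta\epsilon2^{-j/q}.$$

The coefficients satisfy $|l_i(\theta_j)-l_i(0)|\le C\theta_j$, so the variance is at most $C\sigma^2\theta_j^2$.

We next bound the error of $g_k$. We have $a_j(k)-a_{j-1}(k)\in\{0,\ell_j,2\ell_j\}$, so $g_k$ uses at most two jobs from each level. Apart from the initial job, each was issued by step $k-\ell_j$ and has been collected. Their targets telescope to $\nabla f(x_{a_J(k)})$, where $a_J(k)=\max\{0,k-1\}$. This differs from $\nabla f(x_k)$ by at most $L\eta\le\delta\epsilon$.

Order the jobs by issue time. The endpoints of a job depend only on earlier jobs, and its samples are fresh. So the centered results are martingale differences, and their variances add. By (4),

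$$\mathbb E\|g_k-\nabla f(x_k)\|\le\delta\epsilon+2\delta\epsilon\sum_{j\ge1}2^{-j/q}+\Bigl(C\sum_j\frac{\sigma^2\theta_j^2}{b_j}\Bigr)^{1/2}\le C\delta\epsilon, \tag{5}$$

with $C$ independent of $\delta$. The Lipschitz gradient gives the usual inequality for a normalized step:

$$f(x_{k+1})\le f(x_k)-\eta\|\nabla f(x_k)\|+2\eta\|g_k-\nabla f(x_k)\|+L\eta^2/2. \tag{6}$$

Summing over $k$ and using (5),

$$\frac1{PK}\sum_{k<PK}\mathbb E\|\nabla f(x_k)\|\le\frac\Delta{\delta\rho P}+C\delta\epsilon\le\frac\epsilon2+C\delta\epsilon.$$

This is at most $\epsilon$ for small $\delta$.

### B. Time and traffic

Consider $K$ consecutive steps, in which level $j$ issues at most $2^j$ jobs. The leader waits $qUK=O(n/p+\kappa)$ slots.

Every local level has $\omega_j<1/p'$, so by (4) the local weights sum to $O(1/p)$. The local jobs therefore take

$$q\sum_{j\text{ local}}2^jb_j\le q\Bigl(\delta^{-2}n\sum_{j\text{ local}}\omega_j+2K\Bigr)=O(n/p+\kappa)$$

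slots. The initial job takes no longer. Multiplying by $P=O(N)$ gives the time bound.

A remote job uses two messages per member, since members remember the previous endpoint. The number of messages in $K$ steps is thus at most

$$2\sum_{j\text{ remote}}2^jp_j\le Cp\sum_{j\text{ remote}}2^j\omega_j.$$

Under (A$_q$), the last sum is at most $\sum_j2^{-j/q}\le C$. Under (B), a remote level $j\ge1$ has $2^j\le pj^2$. Hence $j=O(\Lambda)$ and $2^j\omega_j=O(\Lambda)$, and the sum is $O(\Lambda^2)$. This gives the message bounds.

It remains to limit the precision. Truncate each step toward zero on the grid $\frac\eta{4\sqrt m}\mathbb Z^m$. The step still has length at most $\eta$, and its inner product with $-g_k$ is at least $\frac34\eta\|g_k\|$. So (6) holds with $\frac34\|\nabla f(x_k)\|$ in place of $\|\nabla f(x_k)\|$, which suffices.

All iterates lie within $CN\rho$ of the origin, and $\|\nabla f(0)\|^2\le2L\Delta$. So each reply has second moment at most $C\epsilon^2(\kappa Nn)^2$. Replace a reply by zero if its norm exceeds $\epsilon(2\kappa Nn)^C$, and round it to a grid of spacing $\delta\epsilon/((2J+1)\sqrt m)$.

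For a large enough exponent $C$, the expected change of a reply is at most $2\delta\epsilon/(2J+1)$. Since $g_k$ uses at most $2J+1$ jobs, (5) is preserved. Every message is now a lattice point within $\sqrt m\,(2\kappa Nn)^{C}$ spacings of the origin, and takes $O(m\log(2\kappa Nn))$ bits. This completes the proof of Theorem 5. □

## IV. Performance

### A. Impact of $T$ on sample complexity

Theorem 4 of [4] shows that an upper bound for *SASGD* worsens with $T$. Our results show that such a loss is unavoidable for every algorithm with a common interval. Throughout this section, $m$ is as in Theorem 1.

**Corollary 6.** *Suppose messages are delivered only after every $T$-th slot, where $1\le T\le n$. Then the sample budget $pt$ satisfies*
$$pt\ge cN(n+pT)\ \text{ under (A}_q),\qquad pt\ge cN\bigl(n+p\sqrt{nT}\bigr)\ \text{ under (B)}.$$

*Proof.* Substitute $R\le t/T$ in the second inequality of (1), or in (3) with $a=\sqrt{n/T}$. Combine the result with $pt\ge cS$. □

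Under (A$_1$), minibatch SGD attains this bound [8]. It is *SASGD* with local learning rate zero. So *SASGD* with $T$ of order $n/p$ has optimal traffic in the setting for which it was analyzed.

Under (B), linear speedup forces a common interval down to $T=O(n/p^2)$. In *MRSGD*, a constant fraction of the learners keep an interval of order $n/p$.

### B. Comparison with *SASGD* in wall-clock time

Suppose all messages share one channel, and one unit of traffic takes as long as $\tau$ slots. We model the wall-clock time as $W=t+\tau V$.

**Corollary 7.** *Let $1\le\tau\le n$ and $\kappa\le\sqrt{n\tau}$. The best wall-clock speedup $S/W$, over all algorithms and numbers of learners, is $\Theta(\sqrt{n/\tau})$ under (A$_q$). The same holds under (B) up to a factor $\log(2n/\tau)$. Under (B), every bulk-synchronous algorithm has $S/W=O((n/\tau)^{1/3})$.*

*Proof.* By (1), $W(N+W/\tau)\ge cNS$, so $W\ge cS\sqrt{\tau/n}$. For the upper bounds, apply Theorem 5 with $p=\lceil\sqrt{n/\tau}\rceil$ under (A$_q$), and with $p=\lceil\sqrt{n/\tau}/\log(2n/\tau)\rceil$ under (B).

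For the last claim, we may assume $s\ge C(n/\tau)^{1/3}$, since $S/W\le s$. Theorem 4(a) and $p\ge cs$ then give $V\ge cN(n/\tau)^{2/3}$. Hence $W\ge\tau V\ge cS(\tau/n)^{1/3}$. □

## V. Conclusion

A speedup of $s$ in smooth non-convex training costs about $s\Delta/(\epsilon\rho)$ model-sized messages, and neither compression nor asynchrony can lower this cost. One common aggregation interval attains it when only the gradient is Lipschitz. With more smoothness, a common interval loses a power of $s$, and under mean-square smoothness it loses a full factor of $s$. A geometric hierarchy of intervals removes this loss, up to a logarithmic term in the mean-square smooth case.

Several questions remain. Our bounds under (B) differ by $\log^2p$. Theorem 4(b) covers only zero-respecting algorithms, and we have not shown that its exponent is tight. We have not determined the traffic for speedups beyond $n/\kappa$ or in low dimension. Finally, the results are worst-case bounds on traffic for smooth objectives. They do not account for latency, and we have not tested *MRSGD* experimentally.
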